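# Short Proofs of Tight Stability Bounds for Robust Distributed Learning: Byzantine Failures versus Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A misbehaving worker in distributed learning may send arbitrary messages (*Byzantine failure*) or may only corrupt its training set (*data poisoning*). Boudou, Le Bars, Gupta and Bellet separated these two threat models for (stochastic) gradient descent with the SMEA aggregation rule. With $f$ misbehaving workers among $n$, uniform stability degrades by $\Theta\big(\frac{f}{n-f}\big)$ under poisoning, and by $\Omega\big(\sqrt{f/(n-2f)}\big)$ under Byzantine failures when $f\ge n/3$. The gap carries over to the generalization error. We give a short, self-contained proof of these results. Two elementary lemmas replace all the comparisons between candidate subsets of workers. The same argument removes the condition $f\ge n/3$ in every dimension $d\ge2$, gives the exact worst-case stability of gradient descent on convex losses under poisoning, and needs no projection in the stochastic lower bound.

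## 1 Introduction

A server that trains a model with untrusted workers usually protects itself by replacing the average of their gradients with a robust aggregate. For optimization error, Byzantine failures and data poisoning then lead to similar guarantees (Farhadkhani et al., 2024). Boudou et al. (2025) showed that the two differ in uniform stability and in generalization error.

Most of the work in their proof goes into the lower bounds. SMEA averages the $n-f$ messages whose covariance has the smallest spectral norm, and each lower bound identifies this subset by comparing it with its competitors. The Byzantine bound treats even and odd $n-f$ separately. The poisoning bounds use a variance formula for three clusters, an analysis of mixed subsets, and a new verification for each of three loss functions. For SGD, a random recursion must also be solved and its solution estimated. We show that these steps can be avoided.

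**Summary of our contributions.** We reprove the stability separation of Boudou et al. (2025, Theorems 3.1–3.4) and their generalization gap (Theorem 4.2), using none of their results as a black box. The proof rests on three observations.

1. *A Byzantine attacker need not know which subset is selected.* Every subset with many honest workers has large variance. One subset of small covariance therefore forces SMEA to accept at least $f/4$ Byzantine messages, which suffices (Lemma 3.2).
2. *Symmetry makes the poisoning instance immediate.* Variance is the mean square minus the squared mean. For nearly symmetric inputs, one subset minimizes the first term and maximizes the second (Lemma 3.5). This serves all three poisoning lower bounds.
3. *Both runs can be compared with one gradient step.* Under poisoning, we use the subset selected in the first run as the reference for both. All the upper bounds then follow from one recursion (Lemma 2.1).

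The generalization gap needs only the first observation and a few lines of computation (Section 4). Table 1 lists the sharper statements that come with these proofs.

| Setting | Boudou et al. (2025) | This paper |
|---|---|---|
| Byzantine, lower bound | $\Omega\big(\sqrt{\frac f{n-2f}}\big)$ if $f\ge\frac n3$ | same bound if $f\ge\frac n3$ **or** $d\ge2$ |
| Byzantine, upper bound | $O\big(\sqrt{\frac f{n-f}}(1+\frac f{n-2f})\big)$ | $O\big(\sqrt{\frac f{n-2f}}\big)$ |
| Poisoning | $\Theta\big(\frac f{n-f}\big)$ for GD and projected SGD | also plain SGD; exact constant for GD |
| Poisoning, strongly convex, GD | $\Omega\big(\frac f{n-f}\big)$ and $O\big(\frac f{n-2f}\big)$ | $\Theta\big(\frac f{n-f}\big)$ |

*Table 1: Contribution of the misbehaving workers to uniform stability with SMEA. Losses are convex unless stated otherwise.*

## 2 Preliminaries

**Problem setting.** There are $n$ workers, of which $f$ misbehave, with $1\le f<n/2$. Throughout,
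$$h=n-f,\qquad r=n-2f,\qquad\text{so that } h=f+r \text{ and } r\ge1 .$$
We number the honest workers $\mathcal H=\{1,\dots,h\}$ and write $\mathcal B$ for the others. Worker $i\in\mathcal H$ holds $m$ independent samples from a distribution $p_i$ on $\mathcal Z$. Together these form the honest dataset $\mathcal S$. For a loss $\ell$, let $\widehat R_{\mathcal H}(\theta)$ be the mean of $\ell(\theta;z)$ over $\mathcal S$, and let $R_{\mathcal H}(\theta)=\frac1h\sum_{i\in\mathcal H}\mathbb E_{z\sim p_i}\ell(\theta;z)$.

The parameter set $\Theta\subseteq\mathbb R^d$ is closed and convex with nonempty interior, and is $\mathbb R^d$ unless specified. Every $\ell(\cdot;z)$ is $C$-Lipschitz, $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. The case $\mu=0$ is the convex case.

**Threat models.** A *Byzantine* worker sees the honest messages of the current and earlier rounds and may send any vector. A *poisoned* worker runs the protocol correctly on a dataset in $\mathcal Z^m$ that the adversary fixes before training.

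**Robust distributed optimization.** In round $t$, a worker that follows the protocol sends a gradient $g_i$ at $\theta_t$. Under GD it differentiates its mean loss. Under SGD it differentiates the loss of one of its samples, drawn uniformly and independently in each round. The server sets
$$\theta_{t+1}=\theta_t-\gamma F(g_1,\dots,g_n),\qquad t=0,\dots,T-1,$$
and projects the result onto $\Theta$. Our lower bounds start from $\theta_0=0$.

For a set $S$ of workers, let $\bar g_S$ be the mean of their messages and $\Sigma_S=\frac1{|S|}\sum_{i\in S}(g_i-\bar g_S)(g_i-\bar g_S)^\top$. Norms are Euclidean for vectors and spectral for matrices. The rule $F$ is *$(f,\kappa)$-robust* if $\|F-\bar g_S\|^2\le\kappa\|\Sigma_S\|$ for all inputs and all $S$ of size $h$. The rule *SMEA* (Allouah et al., 2023) returns $\bar g_{S^*}$, where $S^*$ minimizes $\|\Sigma_S\|$ among sets of size $h$. Our results hold however ties are broken.

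We use two elementary facts about averages. If $S$ is the disjoint union of nonempty sets $I$ and $J$, the law of total covariance reads
$$\Sigma_S=\frac{|I|}{|S|}\Sigma_I+\frac{|J|}{|S|}\Sigma_J+\frac{|I||J|}{|S|^2}(\bar g_I-\bar g_J)(\bar g_I-\bar g_J)^\top, \tag{1}$$
and all three terms are positive semidefinite. Also, two sets $S,S'$ of size $h$ differ by at most $f$ exchanges, so
$$\|\bar g_S-\bar g_{S'}\|\le 2Cf/h\qquad\text{whenever all } \|g_i\|\le C. \tag{2}$$

**Stability under misbehaving workers.** Two honest datasets $\mathcal S,\mathcal S'$ are *neighbors* if they differ in one sample. We call the owner of that sample the *pivot*, and use primes for the run on $\mathcal S'$. For a fixed attack, the *uniform stability* and the *generalization error* are
$$\varepsilon=\sup_{\text{neighbors }\mathcal S,\mathcal S'}\ \sup_{z\in\mathcal Z}\big|\mathbb E[\ell(\theta_T;z)-\ell(\theta'_T;z)]\big|,\qquad \mathcal E=\big|\mathbb E[R_{\mathcal H}(\theta_T)-\widehat R_{\mathcal H}(\theta_T)]\big|.$$
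The expectation in $\mathcal E$ also covers the draw of $\mathcal S$.

To treat convex and strongly convex losses together, put
$$\Gamma=\gamma\sum_{t=0}^{T-1}(1-\gamma\mu)^t .$$
Thus $\Gamma=\gamma T$ if $\mu=0$, and $\Gamma=\big(1-(1-\gamma\mu)^T\big)/\mu\le1/\mu$ if $0<\gamma\mu\le1$. The following lemma is the recursion of Hardt et al. (2016) with an error term. Its step-size condition holds whenever $\gamma\le1/L$.

**Lemma 2.1.** *Let $\gamma\le2/(L+\mu)$, and couple runs on neighboring datasets by using the same sample indices. Suppose that in every round there is a set $S_t$ of $h$ protocol-following workers such that the two aggregates satisfy*
$$\|F_t-\bar g_{S_t}\|+\|F'_t-\bar g'_{S_t}\|\le2C\rho .$$
*Then $\varepsilon\le2C^2\Gamma\big(\rho+\frac1{hm}\big)$.*

*Proof.* Let $\Phi_t$ be the average over $S_t$ of the functions differentiated in round $t$ of the first run. Let $\chi_t$ be the weight of the differing sample in the pivot's message. It is $1/m$ for GD and an indicator of mean $1/m$ for SGD. Then
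$$\bar g_{S_t}=\nabla\Phi_t(\theta_t),\qquad \|\bar g'_{S_t}-\nabla\Phi_t(\theta'_t)\|\le2C\chi_t/h .$$
The Lipschitz map $\mathrm{id}-\gamma\nabla\Phi_t$ has, almost everywhere, a symmetric Jacobian with spectrum in $[1-\gamma L,1-\gamma\mu]$. It is therefore $(1-\gamma\mu)$-Lipschitz. Projection is nonexpansive, so on every sample path
$$\|\theta_{t+1}-\theta'_{t+1}\|\le(1-\gamma\mu)\|\theta_t-\theta'_t\|+2\gamma C(\rho+\chi_t/h).$$
Take expectations, unroll from $\theta_0=\theta_0'$, and use that $\ell$ is $C$-Lipschitz. ∎

For the lower bounds, let $N$ count the rounds from the first use of the differing sample onwards, that round included, and put $T_*=\mathbb E N$. For GD, $T_*=T$. For SGD, concavity of $x\mapsto1-e^{-x}$ gives
$$T_*=\sum_{t=1}^T\Big(1-\big(1-\tfrac1m\big)^t\Big)\ge\sum_{t=1}^T\frac tT\big(1-e^{-T/m}\big)\ge\frac T2\big(1-e^{-T/m}\big). \tag{3}$$
Hence $T_*=\Omega(T)$ when $T=\Omega(m)$, which is the assumption Boudou et al. make for SGD.

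## 3 Stability and Instability of Robust Distributed Learning

For each threat model, we first prove the upper bound and then build an instance that attains it.

### 3.1 The Byzantine Case

**Upper bounds.**

**Theorem 3.1** (cf. Boudou et al., 2025, Theorem 3.1). *Let $\gamma\le2/(L+\mu)$. Under Byzantine failures, GD and SGD with an $(f,\kappa)$-robust rule satisfy*
$$\varepsilon\le2C^2\Gamma\Big(\sqrt\kappa+\frac1{(n-f)m}\Big).$$
*For SMEA one may take $\kappa=4f/(n-2f)$.*

*Proof.* Honest messages have norm at most $C$, so $\|\Sigma_{\mathcal H}\|\le C^2$. Lemma 2.1 applies with $S_t=\mathcal H$ and $\rho=\sqrt\kappa$.

For SMEA, take $S\ne S^*$ of size $h$, and put $I=S\cap S^*$ and $J=S\setminus I$. Then $|I|\ge r$, $|J|\le f$ and $\bar g_I-\bar g_S=\frac{|J|}h(\bar g_I-\bar g_J)$. The last term of (1) gives $\|\bar g_I-\bar g_S\|^2\le\frac fr\|\Sigma_S\|$. The same holds with $S^*$ in place of $S$, and $\|\Sigma_{S^*}\|\le\|\Sigma_S\|$. Conclude by the triangle inequality. ∎

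**Lower bounds.** Assume that
$$f\ge n/3\qquad\text{or}\qquad d\ge2. \tag{4}$$
The attack will push in the direction $u$, where $u=e_1$ if $d=1$ and $u=e_2$ otherwise. Put $a=C/2$ and $k=\lceil h/2\rceil$. Consider honest messages forming two clusters,
$$g_1=\dots=g_k=0,\qquad g_{k+1}=\dots=g_{h-1}=ae_1,\qquad g_h=ae_1+yu,\quad y\in[0,a]. \tag{5}$$
Let $Q=\{1,\dots,r\}$ and define the attack vector
$$v=\bar g_Q+\beta u,\qquad \beta=\frac{ah}{5\sqrt{fr}} .$$
Since $h\notin Q$, this vector does not depend on $y$. If $d=1$, then (4) gives $r\le h/2\le k$, so all messages in $Q$ vanish. Hence $\langle u,v\rangle=\beta$ in every dimension.

**Lemma 3.2.** *Assume (4), and let $F$ be the output of SMEA when the honest messages are (5).*

*(i) If $y=0$ and all Byzantine workers send $0$, then $\langle u,F\rangle=0$.*

*(ii) If all Byzantine workers send $v$, then $\langle u,F\rangle\ge\frac C{40}\sqrt{f/r}$.*

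*Proof.* (i) If $d\ge2$, every message is orthogonal to $u$. If $d=1$, at least $f+r=h$ messages vanish, so the selected set has variance zero. It contains a vanishing message because $2h>n$, so its mean is $0$.

(ii) For real $j>0$, define the strictly increasing function
$$w(j)=a^2\,\frac kh\Big(1-\frac kj\Big),$$
and put $j_*=h-f/4$. Since $h\ge2$, we have $h/2\le k\le2h/3$. Together with $j_*\ge3h/4$, this gives $w(j_*)\ge a^2/18$.

*Many honest workers force a large variance.* Let $S$ have size $h$ and contain $j\ge r$ honest workers, $j_0$ from the first cluster and $j_1$ from the second. From $(k-j_0)(k-j_1)\ge0$ we get $j_0j_1\ge k(j-k)$. First coordinates equal $0$ in the first cluster and are at least $a$ in the second. Two applications of (1) give
$$\|\Sigma_S\|\ge\frac jh\|\Sigma_{S\cap\mathcal H}\|\ge\frac jh\cdot\frac{j_0j_1}{j^2}\,a^2\ge w(j). \tag{6}$$

*One set has small covariance.* The set $Q\cup\mathcal B$ has size $h$. The messages in $Q$ all vanish if $r\le k$. Otherwise they are $k$ zeros and $r-k$ copies of $ae_1$. By (1) and the choice of $\beta$,
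$$\Sigma_{Q\cup\mathcal B}=\max\{w(r),0\}\,e_1e_1^\top+\frac{a^2}{25}\,uu^\top .$$
Either $u\perp e_1$ or the first term vanishes. As $r<j_*$, it follows that
$$\|\Sigma_{Q\cup\mathcal B}\|=\max\{w(r),a^2/25\}\le w(j_*).$$

The selected set therefore has $\|\Sigma_{S^*}\|\le w(j_*)$. By (6) it contains at most $j_*$ honest workers, hence at least $f/4$ Byzantine ones. Every message has a nonnegative component along $u$, so
$$\langle u,F\rangle\ge\frac{f\beta}{4h}=\frac C{40}\sqrt{\frac fr}. \qquad ∎$$

**Theorem 3.3** (cf. Boudou et al., 2025, Theorem 3.2). *Assume (4). There are a convex loss and a Byzantine attack such that, for every $\gamma>0$ and $T\ge1$, GD and SGD with SMEA satisfy*
$$\varepsilon\ge\frac{\gamma C^2T_*}{40}\sqrt{\frac f{n-2f}} .$$

*Proof.* Take $\ell(\theta;z)=\langle z,\theta\rangle$ with $\|z\|\le C$. In $\mathcal S$, all samples of workers $1,\dots,k$ equal $0$, and all other honest samples equal $ae_1$. In $\mathcal S'$, one sample of worker $h$ becomes $ae_1+au$. The honest messages always have the form (5).

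The Byzantine workers send $0$ until worker $h$ sends something other than $ae_1$. From that round on they send $v$. By Lemma 3.2,
$$\langle u,\theta_T\rangle=0,\qquad\langle u,\theta'_T\rangle\le-\frac{\gamma CN}{40}\sqrt{\frac fr}. \tag{7}$$
Evaluate the loss at $z=Cu$ and take expectations. ∎

When $f\ge n/3$, we have $\sqrt{f/r}\ge1\ge\frac1{hm}$. Theorem 3.3 and (3) then give the bound in its original form, $\Omega\big(\gamma C^2T(\sqrt{f/r}+1+\frac1{hm})\big)$, in every dimension. The bound is tight throughout the range (4): since $\frac1{hm}\le\sqrt{f/r}$, Theorem 3.1 gives $\varepsilon\le6\gamma C^2T\sqrt{f/r}$.

### 3.2 The Data Poisoning Case

Put
$$q=\frac f{n-f}+\frac1{(n-f)m},\qquad\text{so that } q\le\min\{1,\,2f/h\}.$$

**Upper bounds.**

**Theorem 3.4** (cf. Boudou et al., 2025, Theorem 3.3). *Let $\gamma\le2/(L+\mu)$. Under data poisoning, GD and SGD with SMEA satisfy $\varepsilon\le2C^2\Gamma q$. Thus $\varepsilon\le2\gamma C^2Tq$ for convex losses, and $\varepsilon\le2C^2q/\mu$ if $\mu>0$.*

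*Proof.* In Lemma 2.1, let $S_t$ be the set selected in the first run. Then $F_t=\bar g_{S_t}$, and (2) gives $\|F'_t-\bar g'_{S_t}\|\le2Cf/h$. So we may take $\rho=f/h$. ∎

The original strongly convex bound has $n-2f$ in its denominators, and follows because $n-2f\le n-f$.

**Lower bounds.** We work on the real line, where SMEA minimizes the variance. For $d>1$, place the constructions on the first axis and read $\mu\theta^2/2$ as $\mu\|\theta\|^2/2$.

**Lemma 3.5.** *Let $b\in\mathbb R$ and $0<|y|\le a$. Suppose the messages are $f$ copies of $b-a$, $f$ copies of $b+a$, $r-1$ copies of $b$, and one copy of $b+y$. Then SMEA returns*
$$b+\frac{fa\operatorname{sign}(y)+y}{h}.$$

*Proof.* By translation and reflection, assume $b=0$ and $y>0$. The variance of a set $S$ of size $h$ is
$$\frac1h\sum_{i\in S}g_i^2-\Big(\frac1h\sum_{i\in S}g_i\Big)^2 .$$
The $h$ nonnegative messages minimize the sum of squares, since they omit $f$ messages of largest absolute value. Their sum is $fa+y$, while every subset sum lies in $[-fa,fa+y]$. A set with any other sum therefore has strictly larger variance. ∎

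**Theorem 3.6** (cf. Boudou et al., 2025, Theorem 3.4). *Let $\gamma\le1/L$ and aggregate with SMEA. Each of the following bounds holds for some loss of the stated type and some poisoned data.*

*(i) GD, convex loss: $\varepsilon\ge2\gamma C^2Tq$.*

*(ii) GD, $\mu$-strongly convex loss with $\mu>0$: $\varepsilon\ge\big(1-(1-\gamma\mu)^T\big)\,C^2q/(2\mu)$.*

*(iii) SGD, convex loss, with or without projection onto $[0,\infty)$: $\varepsilon\ge\gamma C^2T_*\,q/4$.*

*Proof.* Give each worker other than the pivot an *offset* $s$. The $f$ poisoned workers get $-a$, $f$ honest workers get $a$, and the remaining $r-1$ get $0$. The value of $a$ is chosen below.

*(i) and (ii).* Let $\ell(\theta;z)=\mu\theta^2/2+z\theta$ with $|z|\le a$. If $\mu=0$, take $a=C$. If $\mu>0$, take $a=C/2$ and $\Theta=\{|\theta|\le a/\mu\}$. In both cases the loss is $C$-Lipschitz.

A worker with offset $s$ holds $m$ copies of $s$. The pivot holds $(a,0,\dots,0)$ in $\mathcal S$ and $(-a,0,\dots,0)$ in $\mathcal S'$. By Lemma 3.5 with $b=\mu\theta$ and $y=\pm a/m$, the aggregates in the two runs are $\mu\theta\pm aq$. As $q\le1$ and $\gamma\mu\le1$, no update leaves $\Theta$, and
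$$\theta'_T=-\theta_T=aq\Gamma .$$
The two losses at $z=a$ differ by $2a^2q\Gamma$, which proves both claims.

*(iii).* We make $0$ a fixed point that the iterate leaves for good once the differing sample is drawn. Take $a=C/2$ and
$$\eta=\min\{1,\gamma L\}\,\frac{fa}{3h},\qquad c=\frac{fa+\eta}h,\qquad\varphi(\theta)=\min\{L\max\{\theta,0\},\,2\eta\}.$$
Then $3\eta\le c\le a$, $\varphi(0)=0$, and $\varphi(\theta)=2\eta$ for $\theta\ge\gamma c$.

We specify each sample by the derivative of its loss. All samples of a worker with offset $s$ have derivative $\varphi(\theta)-c+s$. The pivot's samples have derivative $\eta-c$, except for one sample in $\mathcal S'$ with derivative $-\eta-c$. We also include in $\mathcal Z$ a test sample with loss $C\theta$. All these derivatives are nondecreasing, $L$-Lipschitz and at most $C$ in absolute value, so the loss is admissible.

Apply Lemma 3.5 with $b=\varphi(\theta)-c$ and $y=\pm\eta-\varphi(\theta)$.

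- If $\theta=0$ and the pivot draws an ordinary sample, then $y=\eta$. The aggregate is $-c+c=0$.
- If $\theta=0$ and the pivot draws the exceptional sample, or if $\theta\ge\gamma c$, then $y\in\{-\eta,-3\eta\}$. The aggregate is at most $2\eta-2c\le-c$.

The first run thus stays at $0$. The second stays at $0$ until the exceptional sample is drawn, and from that round on it gains at least $\gamma c$ per round. Projection onto $[0,\infty)$ never acts. We obtain $\theta'_T-\theta_T\ge\gamma cN$, and the test sample gives
$$\varepsilon\ge\gamma CcT_*\ge\gamma C^2T_*\frac f{2h}\ge\frac{\gamma C^2T_*\,q}4. \qquad ∎$$

Part (i) matches Theorem 3.4 exactly. Part (ii) gives $\varepsilon\ge\tau C^2q/(2\mu)$ under the original hypothesis $T\ge\ln(1-\tau)/\ln(1-\gamma\mu)$, where $0<\tau<1$. Part (iii) and (3) give $\Omega(\gamma C^2Tq)$ when $T=\Omega(m)$.

*Remark.* For $f=0$, the proofs of the upper bounds and of (i) and (ii) are unchanged. For (iii), let all training losses vanish except one loss $-C\theta$ in $\mathcal S'$. This gives $\varepsilon\ge\gamma C^2T/(nm)$.

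## 4 The Gap in Generalization

We now draw the pivot's sample at random. Both threat models are evaluated on the same loss and the same honest distributions.

**Theorem 4.1** (cf. Boudou et al., 2025, Theorem 4.2). *Assume (4), let $m=1$, and run GD or SGD with SMEA. There are a convex, $C$-Lipschitz, $L$-smooth loss, honest distributions, and a Byzantine attack such that, for every data poisoning attack,*
$$\mathcal E^{\mathrm{byz}}\ge\frac{\gamma C^2T}{320\,(n-f)}\sqrt{\frac f{n-2f}},\qquad \mathcal E^{\mathrm{pois}}\le\frac{5\gamma C^2Tf}{8(n-f)^2}.$$
*In particular,*
$$\mathcal E^{\mathrm{byz}}\ge\frac1{200}\cdot\frac{n-f}{\sqrt{f(n-2f)}}\;\mathcal E^{\mathrm{pois}} .$$

*Proof.* For $m=1$, GD and SGD coincide. Use the linear loss and the honest data of Theorem 3.3, but let the sample of worker $h$ be $ae_1+\xi au$, with $\xi$ uniform on $\{0,1\}$. The other honest distributions are point masses. Then
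$$R_{\mathcal H}(\theta)-\widehat R_{\mathcal H}(\theta)=\frac ah\Big(\frac12-\xi\Big)\langle u,\theta\rangle .$$
Since $a=C/2$, averaging over $\xi$ gives, for any attack,
$$\mathcal E=\frac C{8h}|D|,\qquad D=\mathbb E[\langle u,\theta_T\rangle\mid\xi=0]-\mathbb E[\langle u,\theta_T\rangle\mid\xi=1].$$

Under the Byzantine attack of Theorem 3.3, (7) holds with $N=T$. Hence $D\ge\frac{\gamma CT}{40}\sqrt{f/r}$.

Under poisoning, (2) places every aggregate within $2Cf/h$ of the honest mean. That mean is the same in all rounds, and it moves by $a/h$ when $\xi$ changes. Hence
$$|D|\le\gamma T\,\frac{4Cf+a}h\le\frac{5\gamma CTf}h. \qquad ∎$$

For $d\ge2$ and $f<n/3$, the factor separating the two errors is $\Omega(\sqrt{n/f})$. This answers the question of Boudou et al. (2025, Section 4) on whether the gap can exceed a constant in that regime. Their Appendix I conjectures that the Byzantine stability overhead of GD with SMEA is then of order $f/(n-2f)$. Theorem 3.3 shows that this fails for $d\ge2$. It makes no claim about $d=1$ with $f<n/3$.

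## 5 Related Work

The closest work is Boudou et al. (2025), to whom the separation is due. We keep several of their ideas:

- the comparison with the honest average in the Byzantine upper bound;
- linear and quadratic test losses;
- two honest clusters, with an attack triggered by the pivot;
- three clusters of sizes $f,r,f$ under poisoning, with the iterate recording that SGD has drawn the differing sample;
- the two-point distribution of their Lemma 4.1, whose computation we repeat in Section 4.

What differs is the analysis of SMEA (Lemmas 3.2 and 3.5), the attack direction when $d\ge2$, the reference set in Theorem 3.4, and the fixed-point construction for SGD.

The same authors later added local differential privacy (Boudou et al., 2026a). There the attacker exploits the spectral spread of the privacy noise, which yields a square-root term also for $f<n/3$. The noise-free part of their lower bound is still $f/(n-2f)$ in that regime. Boudou et al. (2026b) study non-affine aggregation more broadly, including the stability of the trimmed mean under poisoning for nonconvex losses.

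Uniform stability is due to Bousquet and Elisseeff (2002), and its analysis for gradient methods to Hardt et al. (2016). The bound on $\kappa$ in Theorem 3.1 is the standard intersection argument of robust mean estimation (Steinhardt et al., 2018; Zhu et al., 2020). We use it only to show tightness.

Hiding corrupted vectors within the honest variance is an established attack principle (Baruch et al., 2019). Choudhary et al. (2024) use it to obtain a square-root bias against spectral filters that stop at a fixed threshold. SMEA has no threshold, and in Lemma 3.2 the inequality (6) takes its place. The sensitivity of high-breakdown estimators to a small change in a central observation, which Lemma 3.5 exploits, was pointed out for least median of squares by Hettmansperger and Sheather (1992).

## 6 Conclusion

The separation between Byzantine failures and data poisoning follows from a few facts about averages. Poisoned messages have norm at most $C$, so they keep SMEA within $2Cf/(n-f)$ of the honest mean. Byzantine messages can be larger by a factor of order $(n-f)/\sqrt{f(n-2f)}$, and on suitable honest data SMEA must still accept a quarter of them.

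**Future work.** We have treated convex and strongly convex losses, and have not revisited the nonconvex and high-probability extensions in the appendices of Boudou et al. (2025). Since Lemma 3.2 never identifies the selected set, a similar argument may apply to rules that only approximately minimize the spectral norm.
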